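# Cluster Assignment on Any Well-Connected Network: Orientation Design and Fault-Tolerance Thresholds

Claude

*Autonomous unpublished manuscript*

**Summary.** We study cluster assignment in diffusive multi-agent networks whose undirected graph is given and whose edges all carry the same controller. For passive agents satisfying mild steady-state and regularity assumptions, we show that one first-order controller of sufficiently large gain produces any prescribed partition into $k\ge2$ clusters on any $12(k-1)$-edge-connected graph. Only the orientation of the edges depends on the partition, and no symmetry is needed. For identical stable first-order agents, we then bound the connectivity that fault tolerance requires, over all passive controllers. The worst-case edge-connectivity needed to tolerate $s$ reversed links is $4(k-1)s+\Theta(k)$. Using the strong thin tree theorem, we show that vertex-connectivity $O(k(s+1)^2)$ suffices to tolerate the removal of $s$ agents. This order is optimal when $k$ is large in terms of $s$.

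## 1 Introduction

In cluster agreement, a multi-agent system (MAS) must split into groups, each of which agrees on its own value. This can be arranged by pinning [1], by giving the groups different inputs [2], or by giving different edges different controllers [3]. Clusters also arise when unequal agents interact through saturated couplings, in which case they are governed by the cuts of the graph [4, 5]. The problem is hardest in a homogeneous network, where neither the agents nor the controllers carry information about the groups.

Sharf and Zelazo treated this case through symmetry. They showed that agents in one orbit of the automorphism group of the oriented graph reach the same output [6], and they built graphs with orbits of prescribed sizes $r_1,\dots,r_k$ [7, 8]. Related approaches use equitable partitions [9, 10]. The paper [8] also shows what symmetry costs. Two adjacent orbits are joined by at least $\mathrm{lcm}(r_i,r_j)$ edges, and if the orbits are to survive the removal of one agent, then all $r_ir_j$ edges must be present. Moreover, the designer must be free to choose the graph, since a typical communication graph has no symmetry.

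This paper removes the need to choose the graph. We keep the model of [8], an oriented graph with one common controller, but we regard the underlying undirected graph as given. We also prescribe the members of each cluster, and not only their number. The design choices left are the controller and the direction of each edge. We show that these suffice on every sufficiently connected graph, and we bound the required connectivity from both sides.

| Faults tolerated | Connectivity | Sufficient | Necessary |
|---|---|---|---|
| none | edge | $12(k-1)$ | $2(k-1)$ |
| $s$ reversed links | edge | $4(k-1)s+12(k-1)$ | $4(k-1)s+2(k-1)$ |
| $s$ lost links | edge | $4(k-1)(s+3)+s$ | $2(k-1)(s+1)$ |
| $s\ge 2$ removed agents | vertex | $80\tau(k-1)(s+1)^2$ | $\frac18(k-2)\lfloor s/2\rfloor^2-Q_s$ |

Here $\tau$ is an absolute constant and $Q_s$ depends only on $s$. No entry depends on the number of agents or on the cluster sizes. The sufficient conditions hold for passive agents satisfying Assumption 1 below, which need not be identical. The controller gain must be large in terms of the agents and their number. The necessary conditions are worst-case over graphs and partitions. They hold for identical agents with a strictly increasing steady-state relation, against every common passive controller, even one tailored to the graph and the partition.

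Our method replaces group theory by flow theory. We give a controller for which clustering follows from an inequality on every cut. For link faults, we satisfy this inequality using the modulo orientations developed for the weak circular flow theorem [11, 12]. For agent faults we use thin trees, whose relevance to balanced orientations was observed by Goddyn (see [13]). Their existence was recently proved in a preprint of OpenAI [14], on which only the upper bound for removed agents relies. A related result is that every $320s^2$-connected graph has an $s$-connected orientation [15]. That result keeps one edge in each direction across every surviving cut, whereas we must control the proportion of edges in each direction.

Section 2 describes the model and the results we quote. Section 3 contains the main theorems, first for link faults and then for agent faults. Section 4 works out an example, and Section 5 concludes.

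**Notations.** Throughout, $\mathcal H=(\mathbb V,\mathbb E)$ is a simple undirected graph on $n$ vertices. We write $\bar S=\mathbb V\setminus S$, and $\mathrm{cut}(S,T)$ is the number of edges between disjoint sets $S$ and $T$.

A *flow* is a function $g:\mathbb V\times\mathbb V\to\mathbb R$ that satisfies $g(i,j)=-g(j,i)$ and vanishes on non-adjacent pairs. We put $g(S,T)=\sum_{i\in S,j\in T}g(i,j)$, so that $g(S,S)=0$. A flow is a *circulation* if $g(i,\mathbb V)=0$ for all $i$. An *orientation* is a flow $\sigma$ with values $\pm1$ on adjacent pairs, where $\sigma(i,j)=1$ means $i\to j$. Its incidence matrix $\mathcal E$ has $\mathcal E_{ie}=1$ and $\mathcal E_{je}=-1$ for each edge $e=(i\to j)$, and zeros elsewhere. For $c:\mathbb V\to\mathbb R$, the flow $\nabla c$ is given by $\nabla c(i,j)=c_i-c_j$ on adjacent pairs. The number of clusters is $k\ge2$, and $\ell=k-1$.

## 2 Flows in Networked Systems

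### 2.1 Diffusively Coupled Networks

We use the model of [16, 8]. Each vertex $i$ carries a dynamical system $\Sigma_i$ with scalar input $u_i$ and output $y_i$. Each edge $e$ carries a copy of one controller $\Pi$, with input $\zeta_e$ and output $\mu_e$. Once an orientation is chosen, the loop is closed by
$$\zeta=\mathcal E^Ty,\qquad u=-\mathcal E\mu. \tag{1}$$

A system is *maximal equilibrium independent passive* (MEIP) [16] if its steady-state input-output pairs $(\mathrm u,\mathrm y)$ form a maximal monotone relation, and each pair has a storage function $W\ge0$ with $\dot W\le(u-\mathrm u)(y-\mathrm y)$. This is what "passive" means in this paper. We denote the steady-state relation of an MEIP controller by $\gamma$. Each set $\gamma(z)$ is convex, and if $z<z'$, then no element of $\gamma(z)$ exceeds an element of $\gamma(z')$. A *steady state of the network* is a choice of steady-state pairs for all agents and controllers that satisfies (1).

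Our constructions use the first assumption below, and our lower bounds use the second.

**Assumption 1.** Every agent is MEIP, has a steady state with zero input, and attains every real output in some steady state. Closed-loop solutions exist for all $t\geq 0$ and have uniformly continuous outputs.

**Assumption 2.** The agents are identical, and any two distinct steady-state pairs satisfy $(\mathrm u-\mathrm u')(\mathrm y-\mathrm y')>0$.

The second sentence of Assumption 1 is the regularity needed for Barbalat's lemma. Consider agents $\dot x_i=-a_i(x_i)+u_i$, $y_i=x_i$, where $a_i$ is locally Lipschitz, nondecreasing and has a zero. For them this regularity is automatic in our constructions, because the Lyapunov function in Proposition 1 is proper. Integrators are included. The agent $\dot x=-x+u$, $y=x$ falls under both assumptions.

### 2.2 Flows, Orientations, and Thin Trees

We quote four results.

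**Theorem A** (Gale, Hoffman; see [17]). *Let $w\geq0$ and $\sum_ib_i=0$. There is a flow $g$ with $|g|\le w$ and $g(i,\mathbb V)=b_i$ for all $i$ if and only if $|\sum_{i\in S}b_i|\le w\,\mathrm{cut}(S,\bar S)$ for all $S\subseteq\mathbb V$.*

**Theorem B** (Lovász, Thomassen, Wu and Zhang [12]). *Let $m\ge3$ be odd, let $\mathcal H$ be $(3m-3)$-edge-connected, and let $b_i$ be integers whose sum is divisible by $m$. Then some orientation $\rho$ satisfies $\rho(i,\mathbb V)\equiv b_i \pmod m$ for all $i$.*

**Theorem C** (Lovász [18]). *Let $v$ be a vertex of a multigraph in which all degrees are even. The edges at $v$ can be paired so that deleting $v$, and replacing each pair $iv,vj$ by an edge $ij$, preserves the maximum number of edge-disjoint paths between any two other vertices.*

Loops created by this operation are discarded. The operation keeps all degrees even and increases no cut.

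**Theorem D** (strong thin tree theorem [14]). *There is an absolute constant $\tau\ge1$ such that every loopless $\lambda$-edge-connected multigraph has a spanning tree containing at most a fraction $\tau/\lambda$ of the edges of every cut.*

We also use total unimodularity [17]. Incidence matrices of oriented graphs are totally unimodular, as are $0/1$ matrices whose ones are consecutive in every column. If $A$ is totally unimodular and $p\in[0,1]^{\mathbb E}$, then
$$\lfloor Ap\rfloor\le A\chi\le\lceil Ap\rceil\quad\text{for some }\chi\in\{0,1\}^{\mathbb E}. \tag{2}$$

## 3 Cluster Assignment on a Given Network

We describe the desired clusters by a *labeling* $c:\mathbb V\to\{1,\dots,k\}$.

**Definition 1.** A network *admits* $c$ if it has a steady state in which $\mathrm y_i=\mathrm y_j$ exactly when $c_i=c_j$. It *realizes* $c$ if it admits $c$ and, along every trajectory, $y_i(t)-y_j(t)\to c_i-c_j$ for all $i,j$.

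We consider three kinds of *faults*. A link is *reversed* if its controller is connected with the opposite orientation. A link is *lost* if it is deleted. An agent is *removed* if it is deleted together with its links, which is the malfunction studied in [8]. Nothing is redesigned after a fault, and Definition 1 is applied to the surviving network.

**Problem 1.** Given $\mathcal H$, the agents and $c$, find an orientation and a common MEIP controller such that the network realizes $c$, and still does so after at most $s$ faults of a specified kind.

Our lower bounds rule out even the weaker goal of admitting $c$. To state the thresholds, take the agents $\dot x=-x+u$, $y=x$. Let $\lambda^\star(k,s)$ be the least $\lambda$ such that Problem 1, with reversed links, is solvable for every labeling of every $\lambda$-edge-connected graph. Define $\kappa^\star(k,s)$ in the same way for removed agents and vertex-connectivity.

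We first introduce the controller. Choose
$$0<\beta\le\frac1{2\ell},\qquad 0<w<\frac\beta2,\qquad K>0 .$$
The intervals $I_z=[\frac12+\beta z-w,\ \frac12+\beta z+w]$, for integers $|z|\le\ell$, are disjoint and increase with $z$. Hence there is a smooth nondecreasing function $\varphi$ that equals $z$ on each $I_z$. The *staircase controller* is
$$\Pi:\qquad \dot\eta=\zeta-\varphi(\eta),\qquad \mu=\zeta+K\eta. \tag{3}$$
Its steady-state pairs are $(\varphi(\bar\eta),\varphi(\bar\eta)+K\bar\eta)$ for $\bar\eta\in\mathbb R$. They form a monotone relation, which is maximal because the sum of the two coordinates takes every real value. The function $\frac K2(\eta-\bar\eta)^2$ is a storage function, so $\Pi$ is MEIP.

On the plateau $I_z$, the controller acts as a proportional-integral regulator with set point $z$. The next result shows how the orientation selects a plateau for every edge. Define the *nominal flow*
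$$f=\tfrac12\sigma+\beta\nabla c. \tag{4}$$
Note that $|f|\le1$, and that reversing a link changes $f$ on that link by exactly $1$.

**Proposition 1.** *Let Assumption 1 hold, and suppose that*
$$|f(S,\bar S)|<w\,\mathrm{cut}(S,\bar S)\qquad\text{for all }\emptyset\ne S\subsetneq\mathbb V. \tag{5}$$
*Then, for all sufficiently large $K$, the network with controller (3) realizes $c$.*

*Proof.* We construct a steady state and then prove convergence.

The inverse steady-state relation of agent $i$ is maximal monotone and defined on all of $\mathbb R$. It is therefore the subdifferential of a finite convex function $\Phi_i$. This function attains its minimum, since the agent has a steady state with zero input. The function $\theta\mapsto\sum_i\Phi_i(\theta+c_i)$ is then nonincreasing near $-\infty$ and nondecreasing near $+\infty$, so it has a minimizer $\theta$. This gives steady-state pairs $(\mathrm u_i,\mathrm y_i)$ with $\mathrm y_i=\theta+c_i$ and $\sum_i\mathrm u_i=0$.

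Put $b_i=-\mathrm u_i-\nabla c(i,\mathbb V)$. These numbers sum to zero and do not depend on $K$. For large $K$, inequality (5) gives
$$\Big|\frac1K\sum_{i\in S}b_i-f(S,\bar S)\Big|\le w\,\mathrm{cut}(S,\bar S)\qquad\text{for all }S.$$
By Theorem A, there is a flow $g$ with $|g|\le w$ and $(f+g)(i,\mathbb V)=b_i/K$ for all $i$. For each edge $e=(i\to j)$, set
$$\bar\eta_e=(f+g)(i,j),\qquad\bar\zeta_e=c_i-c_j,\qquad\bar\mu_e=\bar\zeta_e+K\bar\eta_e .$$
Then $\bar\eta_e\in I_{c_i-c_j}$, so $\varphi(\bar\eta_e)=\bar\zeta_e$. Also $(\mathcal E\bar\mu)_i=\nabla c(i,\mathbb V)+b_i=-\mathrm u_i$. We have found a steady state, and the network admits $c$.

Let $W_i$ be the storage function of agent $i$ at $(\mathrm u_i,\mathrm y_i)$, and put $W=\sum_iW_i+\frac K2\|\eta-\bar\eta\|^2$. The monotonicity of $\varphi$, together with (1) and (3), gives
$$\dot W\le-(\mu-\bar\mu)^T(\zeta-\bar\zeta)+K(\eta-\bar\eta)^T(\zeta-\bar\zeta)=-\|\zeta-\bar\zeta\|^2 .$$
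Since $W\ge0$, Barbalat's lemma yields $\zeta\to\bar\zeta$. The graph is connected by (5), so all output differences converge as required. ∎

**Remark 1.** For a fixed collection of agents there are finitely many graphs, labelings, orientations and fault patterns. One gain $K$ therefore serves all those for which (5) holds. Convergence is global, so the state at the moment of a fault does not matter.

### 3.1 Construction and Connectivity Bounds under Link Faults

We begin with a lower bound that applies to all controllers.

**Theorem 1.** *Let $k\ge2$, $s\ge0$ and $\lambda=2(k-1)(2s+1)-1$. There is a $\lambda$-connected, hence $\lambda$-edge-connected, graph with a labeling $c$ that has the following property. Under Assumption 2, no orientation and common MEIP controller make the network admit $c$ after every set of at most $s$ link reversals. The same holds for link losses with $\lambda=2(k-1)(s+1)-1$.*

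The proof uses a family of graphs that will also serve in Section 3.2. Let $B$ be a bipartite graph with $d$ edges and no isolated vertices. The *test graph* of $B$ is built as follows.

- For each pair of labels $(a,b)$ and each $i\in\{1,\dots,2k+s\}$, take a clique of $N_i=(d+s+1)^i$ vertices with label $a$. We call it the *probe* of type $(a,b)$ and index $i$.
- Take one more clique, the *core*. Attach each probe of type $(a,b)$ to the core by a copy of $B$. The left side of this copy lies in the probe, and its right side consists of core vertices with label $b$.
- Different probes use disjoint sets of core vertices. The core also contains $s$ *spare* vertices of each label, which are attached to no probe.

If $B$ has a matching of size $\lambda$, then the test graph is $\lambda$-connected. Indeed, deleting fewer than $\lambda$ vertices leaves an edge between each probe and the core.

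Fix an orientation, an MEIP controller and agents satisfying Assumption 2. Suppose that the network admits $c$ under each of a family of patterns of at most $s$ faults, including the empty pattern, and fix such a steady state for each pattern. Agents with the same label have the same output, and hence the same input. Let $(\mathrm u_a,\mathrm y_a)$ be the pair belonging to label $a$ in the intact network. After renaming the labels, $\mathrm y_1<\dots<\mathrm y_k$.

Definition 1 allows the cluster values to move after a fault. We first show that they can only move together.

**Lemma 1.** *Each fault pattern shifts all the values $\mathrm y_a$ by a common amount. If no agent is removed, this amount is zero.*

*Proof.* Let $\Delta_a$ be the change in $\mathrm y_a$, and suppose that $\Delta_a>\Delta_b$. Each fault affects at most one probe or its attachment, so some probe $P$ of type $(a,b)$ is unaffected. Summing $\mathrm u=-\mathcal E\mu$ over $P$ gives
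$$|P|\,\mathrm u_a=\sum_{e\text{ entering }P}\mu_e-\sum_{e\text{ leaving }P}\mu_e. \tag{6}$$
The faults strictly increase $\zeta_e$ on the edges leaving $P$ and strictly decrease it on those entering $P$. By monotonicity, the right side of (6) does not increase, so $\Delta_a\le0$. A probe of type $(b,a)$ gives $\Delta_b\ge0$ in the same way, a contradiction.

If no agent is removed, a nonzero common shift would move all inputs strictly in one direction. This is impossible because the inputs sum to zero. ∎

For a probe $P$ and a fault pattern $F$, let $p(P,F)$ be the fraction of the surviving attachment edges of $P$ that leave $P$. We consider only patterns in which at least one such edge survives. The next lemma says that this fraction must identify the type of the probe.

**Lemma 2.** *For $t=1,\dots,q$, where $q\le2k-1$, let $(a_t,b_t)$ be a type. Let $\mathcal F_t$ be a set of fault patterns that all give label $a_t$ the same input $\mathrm u^{(t)}$. Suppose that $z_t=\mathrm y_{a_t}-\mathrm y_{b_t}$ is strictly increasing in $t$, and that $\mathrm u^{(t)}$ is nondecreasing and vanishes at most once. Then there are probes $P_t$ of type $(a_t,b_t)$ for which the intervals*
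$$J_t=\mathrm{conv}\{p(P_t,F):F\in\mathcal F_t\}$$
*are pairwise disjoint.*

*Proof.* Let $P_t$ have index $i=t$ if $\mathrm u^{(t)}>0$, and index $i=2k-t$ otherwise. Suppose that $F\in\mathcal F_t$ leaves $N$ vertices and $d'$ attachment edges of $P_t$. Put $\nu=N/d'$ and $p=p(P_t,F)$. Summing as in (6), and using Lemma 1, we get
$$-\nu\,\mathrm u^{(t)}\in p\,\gamma(z_t)-(1-p)\,\gamma(-z_t),\qquad \nu\in\Big[\frac{N_i-s}{d},\,N_i\Big], \tag{7}$$
where a term with coefficient zero is omitted. The sets $\gamma(\pm z_t)$ are convex. Hence every $p\in J_t$ satisfies (7) for some $\nu$ in the stated range.

These ranges are positive, disjoint and increasing in $i$, because $N_{i+1}-s>dN_i$. Let $t<t'$, and let $\nu,\nu'$ lie in the ranges of $P_t,P_{t'}$. We claim that
$$\nu\,\mathrm u^{(t)}<\nu'\,\mathrm u^{(t')}.$$
If both inputs are positive, this holds because $\nu<\nu'$. If both are negative, it holds because $\nu>\nu'$. In the remaining cases it follows from the signs.

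If some $p$ belonged to both $J_t$ and $J_{t'}$, then (7) and the monotonicity of $\gamma$ would give $-\nu\,\mathrm u^{(t)}\le-\nu'\mathrm u^{(t')}$. This contradicts the claim. ∎

*Proof of Theorem 1.* Take the test graph of a matching with $\lambda$ edges, and suppose that a design exists. Consider the $2k-1$ types
$$(1,k),\ (2,k),\ \dots,\ (k,k),\ (k,k-1),\ \dots,\ (k,1),$$
and let each $\mathcal F_t$ consist of all allowed patterns. The differences $z_t$ are strictly increasing. By Lemma 1, the inputs $\mathrm u^{(t)}$ are $\mathrm u_1<\dots<\mathrm u_k=\dots=\mathrm u_k$. Also $\mathrm u_k>0$, since the inputs of all agents sum to zero. Thus Lemma 2 applies.

Let $j_t\in\{0,\dots,\lambda\}$ be the number of edges leaving $P_t$ in the intact network. Reversals can change $j_t$ to any integer in $[j_t-s,j_t+s]\cap[0,\lambda]$. As the intervals $J_t$ are disjoint, the numbers $j_t$ differ pairwise by at least $2s+1$. This forces $\lambda\ge(2k-2)(2s+1)$, a contradiction.

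For losses we have $\lambda>s$. Deleting exactly $s$ attachment edges can change $j_t$ to any integer in $[j_t-s,j_t]\cap[0,\lambda-s]$. If $j_t\le j_{t'}\le j_t+s$ for some $t\ne t'$, then both probes can reach the value $\min(j_t,\lambda-s)$. So the numbers $j_t$ differ pairwise by at least $s+1$. This forces $\lambda\ge(2k-2)(s+1)$, again a contradiction. ∎

We now construct orientations that match the leading term of the bound for reversals. By (4) and (5), we want $\sigma$ to imitate the fractional orientation $-2\beta\nabla c$ on all cuts at once. Algorithm 1 perturbs this fractional orientation slightly on every edge, so that its net outflow at each vertex is that of a true orientation.

---
**Algorithm 1** Orienting a graph against link faults

**Input:** A $4\ell(s+3)$-edge-connected graph $\mathcal H$ and a labeling $c$.
**Output:** An orientation $\sigma$.

1. Set $h=\lfloor 2s/3\rfloor+2$ and $m=2\ell h+1$.
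2. Find an orientation $\rho$ with $\rho(i,\mathbb V)\equiv-2h\nabla c(i,\mathbb V)\pmod m$ for all $i$.
3. Set $\xi=-(2h\nabla c+\rho)/m$.
4. **Return** an orientation $\sigma$ with $\sigma(i,\mathbb V)=\xi(i,\mathbb V)$ for all $i$.
---

**Theorem 2.** *Let $k\ge2$ and $s\ge s_0\ge0$. There are parameters $\beta,w$, depending only on $k$ and $s$, with the following property. Let Assumption 1 hold, let $\mathcal H$ be $\big(4(k-1)(s+3)+s_0\big)$-edge-connected, and let $K$ be sufficiently large. Then, for every labeling $c$, the orientation returned by Algorithm 1 and the controller (3) realize $c$. They still realize $c$ after any $s$ or fewer link faults, at most $s_0$ of which are losses.*

*Proof.* Put $\lambda_0=4\ell(s+3)$. We first check that the algorithm can be carried out. The number $m$ is odd and $3m-3=6\ell h\le\lambda_0$, so Theorem B provides $\rho$.

On every edge, $2h\nabla c+\rho$ is an odd integer of absolute value at most $m$. Thus $|\xi|\le1$. By step 2, $\xi(i,\mathbb V)$ is an integer, and since $m$ is odd, it has the same parity as the degree of $i$. Fix any reference orientation, with incidence matrix $\mathcal E_0$, and put $p_e=(1+\xi(i,j))/2$ for each of its edges $e=(i\to j)$. Then $p\in[0,1]^{\mathbb E}$ and $\mathcal E_0p$ is an integer vector. By (2), some $\chi\in\{0,1\}^{\mathbb E}$ has $\mathcal E_0\chi=\mathcal E_0p$. Setting $\sigma(i,j)=2\chi_e-1$ completes step 4.

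Next we choose the parameters. Let $\beta=h/m$, which is less than $1/(2\ell)$. Since $h-1>2s/3$, we have $12\ell(h-1)>8\ell s\ge(4\ell+2)s$. Therefore
$$2sm=4\ell s(h-1)+(4\ell+2)s<(h-1)\lambda_0 .$$
We can thus choose $w$ with
$$\frac s{\lambda_0}+\frac1{2m}<w<\frac h{2m}=\frac\beta2 .$$

By (4) and steps 3 and 4, the flow
$$f+\frac{\rho}{2m}=\frac{\sigma-\xi}{2}$$
is a circulation, and it is bounded by $1$ in absolute value. Let $f'$ and $\mathrm{cut}'$ denote the nominal flow and the cut function after the faults. Consider the flow equal to $f'+\rho/(2m)$ on the surviving links and to zero on the lost ones. It differs from the circulation above on at most $s$ links, and by at most $1$ on each. Every nontrivial cut satisfies $\mathrm{cut}'(S,\bar S)\ge\lambda_0$, so
$$|f'(S,\bar S)|\le s+\frac{\mathrm{cut}'(S,\bar S)}{2m}<w\,\mathrm{cut}'(S,\bar S).$$
Proposition 1 and Remark 1 finish the proof. ∎

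Theorems 1 and 2 determine the threshold for reversals up to a term that does not grow with $s$.

**Corollary 1.** *For all $k\ge2$ and $s\ge0$,*
$$2(k-1)\ \le\ \lambda^\star(k,s)-4(k-1)s\ \le\ 12(k-1).$$

**Remark 2.** Theorem 2 assumes no relation between the partition and the graph. A cluster may be a single agent, a disconnected set, or an independent set. The clusters are also exact when the agents differ from one another, which the symmetry argument of [6] does not guarantee.

### 3.2 Robustness to Agent Malfunctions

A removed agent can take arbitrarily many links with it, so Theorem 2 does not cover this fault. One might still expect vertex-connectivity of order $ks$ to be enough. The next theorem shows that it is not. The reason is that the removed agents may have on the order of $s^2$ links among themselves.

**Theorem 3.** *Let $s\ge2$, and put*
$$r=\lfloor s/2\rfloor,\qquad q_2=2r^4,\qquad q_1=r\binom{q_2}{r},\qquad Q_s=q_1q_2 .$$
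*For every integer $\kappa$ with $1\le\kappa<(k-2)r^2/8-Q_s$, there is a $\kappa$-connected graph with a labeling $c$ that has the following property. Under Assumption 2, no orientation and common MEIP controller make the network admit $c$ after every removal of at most $s$ agents.*

*Proof.* Let $B$ be the disjoint union of a matching of size $\kappa$ and a complete bipartite graph with $q_1$ left vertices, called *rows*, and $q_2$ right vertices, called *columns*. Thus $d=\kappa+Q_s$. The test graph of $B$ is $\kappa$-connected. Suppose that a design exists for it. We produce $k$ disjoint intervals and then show that most of them are long.

For $a=1,\dots,k$, consider the type $(a,k)$. Let $\mathcal F_a$ consist of the patterns that remove exactly $r$ agents with label $a$ and $r$ further agents with label $k$. By Lemma 1, such a pattern shifts all cluster values by a common amount. The sum of the surviving inputs is strictly increasing in this amount and must vanish. So the amount is the same for all patterns in $\mathcal F_a$, and we denote it by $\Delta^{(a)}$.

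Let $a<a'$. Compared with $\mathcal F_{a'}$, the patterns in $\mathcal F_a$ leave $r$ more agents with label $a'$ and $r$ fewer with label $a$. At the shift $\Delta^{(a')}$, their surviving inputs would have a positive sum. Hence $\Delta^{(a)}<\Delta^{(a')}$. It follows that $\mathrm y_a+\Delta^{(a)}$ is strictly increasing in $a$, and so is the input $\mathrm u^{(a)}$. Lemma 2 now gives probes $P_a$ and pairwise disjoint intervals $J_a\subseteq[0,1]$.

Let $p_a$ be the fraction of attachment edges that leave $P_a$ in the intact network. Removing only spare vertices shows that $p_a\in J_a$. The numbers $p_a$ are therefore distinct multiples of $1/d$. At most $2(d/r^2+1)$ of them satisfy $\min(p_a,1-p_a)<1/r^2$.

We claim that for every other $a$, the interval $J_a$ has length at least $r^2/(6d)$. Suppose not. We may assume that $1/r^2\le p_a\le1/2$, as otherwise we count entering edges instead of leaving ones. Give an attachment edge of $P_a$ weight $1-p_a$ if it leaves $P_a$, and weight $-p_a$ if it enters. The total weight is zero.

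For a set $X_1$ of at most $r$ rows and a set $X_2$ of at most $r$ columns, let $D(X_1,X_2)$ be the total weight of the attachment edges that avoid $X_1\cup X_2$. Adding spare vertices turns $X_1\cup X_2$ into a pattern $F\in\mathcal F_a$. Hence
$$|D(X_1,X_2)|\le d\,|p(P_a,F)-p_a|<r^2/6. \tag{8}$$
Apply (8) to a single row and no columns. It shows that the number of leaving edges at each row exceeds $p_aq_2-r^2/6\ge r$. For each row, choose $r$ columns to which it sends leaving edges. Since $q_1=r\binom{q_2}r$, some set $X_1$ of $r$ rows chooses the same set $X_2$. By inclusion and exclusion,
$$D(X_1,X_2)-D(X_1,\emptyset)-D(\emptyset,X_2)=(1-p_a)r^2\ge r^2/2 .$$
This contradicts (8) and proves the claim.

The intervals are disjoint, so $k\le2(d/r^2+1)+6d/r^2$. Thus $\kappa+Q_s=d\ge(k-2)r^2/8$, contrary to the choice of $\kappa$. ∎

For the matching construction, we order the agents so that every small surviving cut splits the order into few intervals. Given a linear order on $\mathbb V$, let $\mathrm{alt}(S)$ be the number of consecutive pairs with exactly one member in $S$. An *$s$-separation* is a partition $\mathbb V=S\cup X\cup T$ with $|X|\le s$ and $S,T\neq\emptyset$.

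**Lemma 3.** *Let $\mathcal H$ be $\kappa$-connected, with $\kappa\ge\max(1,4\tau s)$. There is a linear order on $\mathbb V$ such that every $s$-separation satisfies*
$$\mathrm{alt}(S)\le4\tau\,\Psi(S,T),\qquad\text{where }\ \Psi(S,T)=\frac{3\,\mathrm{cut}(S,T)}\kappa+s .$$

*Proof.* Since $s<\kappa$, we have $\Psi>0$ on all $s$-separations. Choose an order that minimizes the largest value $\alpha$ of $\mathrm{alt}(S)/\Psi(S,T)$. We use this order to build an auxiliary graph, and then obtain a competing order from a thin tree.

The auxiliary graph $\mathcal A$ has vertex set $\mathbb V\sqcup\mathbb E$. For each $v\in\mathbb V$ it contains:

- a path $L_v$ through the elements of $\mathbb E$ incident with $v$, listed in the order of their other endpoints;
- $\kappa$ *spokes*, which join $v$ to the elements $\{v,j\}$ for $j$ in a fixed set $M_v$ of $\kappa$ neighbors of $v$.

Any two vertices $v,v'\in\mathbb V$ are joined by $\kappa$ edge-disjoint paths in $\mathcal A$. Indeed, Menger's theorem gives $\kappa$ vertex-disjoint paths from $M_v$ to $M_{v'}$ in $\mathcal H$, some of which may be single vertices. Such a path $j_1,\dots,j_t$ yields a walk from $v$ to $v'$ that uses the spoke to $\{v,j_1\}$, then parts of $L_{j_1},\dots,L_{j_t}$, and then the spoke from $\{j_t,v'\}$. These walks are edge-disjoint.

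Double every edge of $\mathcal A$, and eliminate the vertices in $\mathbb E$ one at a time using Theorem C. The result is a $2\kappa$-edge-connected multigraph $\mathcal A'$ on $\mathbb V$. Let $\mathcal T$ be a spanning tree of $\mathcal A'$ given by Theorem D.

Fix an $s$-separation. Let $\hat S$ consist of $S$ and all elements of $\mathbb E$ with an endpoint in $S$. We count the edges of $\mathcal A$ that leave $\hat S$.

- For $v\in S$, no spoke at $v$ and no edge of $L_v$ leaves $\hat S$.
- For $v\in T$, at most $\mathrm{cut}(v,S)$ spokes and $2\,\mathrm{cut}(v,S)$ edges of $L_v$ do.
- For $v\in X$, at most $\kappa$ spokes and $\mathrm{alt}(S)$ edges of $L_v$ do. The second bound holds because membership in $\hat S$ along $L_v$ is a subsequence of membership in $S$ along the order.

The total is at most $\kappa\Psi+s\,\mathrm{alt}(S)\le(\kappa+s\alpha)\Psi$. The cut of $S$ in $\mathcal A'$ is at most twice as large. Hence $\mathcal T$ has at most $\tau(1+s\alpha/\kappa)\Psi$ edges in this cut.

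Now order $\mathbb V$ by first visits in a depth-first traversal of $\mathcal T$. The traversal uses each tree edge twice, so the new order satisfies
$$\mathrm{alt}'(S)\le2\tau\Big(1+\frac{s\alpha}\kappa\Big)\Psi\le\Big(2\tau+\frac\alpha2\Big)\Psi$$
for every $s$-separation. By minimality, $\alpha\le2\tau+\alpha/2$, that is, $\alpha\le4\tau$. ∎

For the rest of this section we fix
$$\beta=\frac1{2\ell},\qquad w=\frac1{5\ell}. \tag{9}$$

---
**Algorithm 2** Orienting a graph against agent malfunctions

**Input:** A graph $\mathcal H$, a labeling $c$, and a linear order on $\mathbb V$.
**Output:** An orientation $\sigma$.

1. List all ordered pairs $(i,j)$ of adjacent vertices in lexicographic order.
2. **Return** an orientation for which the sum of the nominal flow $f$ over every initial segment of the list has absolute value less than $1$.
---

Step 2 can always be carried out. For an edge $e=\{i,j\}$ with $i$ before $j$, put $\chi_e=1$ if $i\to j$, and $\chi_e=0$ otherwise. Then $f(i,j)=\chi_e-p_e$, where $p_e=\frac12-\beta(c_i-c_j)\in[0,1]$. The edge $e$ contributes $\chi_e-p_e$ to the initial segments that contain $(i,j)$ but not $(j,i)$, and zero to all others. The segment sums therefore form a vector $A(\chi-p)$, where the ones in each column of $A$ are consecutive. Now apply (2).

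In particular, the sum of $f$ over any interval of the list has absolute value less than $2$.

**Theorem 4.** *Let $k\ge2$ and $s\ge0$, and let $\tau$ be the constant of Theorem D. Let Assumption 1 hold, let $\mathcal H$ be $\kappa$-connected with $\kappa\ge80\tau(k-1)(s+1)^2$, and let $K$ be sufficiently large. For any labeling $c$, run Algorithm 2 with the order of Lemma 3. The resulting orientation and the controller (3), (9) realize $c$, and still do so after the removal of any $s$ or fewer agents.*

*Proof.* By Proposition 1, it suffices to show that $|f(S,T)|<w\,\mathrm{cut}(S,T)$ for every $s$-separation. Antisymmetry gives
$$f(S,T)=f(S,\mathbb V)+\sum_{v\in X}f(v,S).$$
The set $S$ is a union of at most $\mathrm{alt}(S)/2+1$ intervals of the order. Each term on the right is therefore a sum of $f$ over at most that many intervals of the lexicographic list. Hence
$$|f(S,T)|<(s+1)\big(\mathrm{alt}(S)+2\big).$$
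The graph $\mathcal H-X$ is $(\kappa-s)$-connected, so $\mathrm{cut}(S,T)\ge\kappa-s\ge\kappa/2$. With Lemma 3, this gives
$$\mathrm{alt}(S)+2\le(12\tau+8\tau s+4)\frac{\mathrm{cut}(S,T)}\kappa\le16\tau(s+1)\frac{\mathrm{cut}(S,T)}\kappa .$$
Combining the two estimates,
$$|f(S,T)|<\frac{16\tau(s+1)^2}{\kappa}\,\mathrm{cut}(S,T)\le w\,\mathrm{cut}(S,T).\qquad∎$$

**Corollary 2.** *For every $s\ge0$ there is $k_0(s)$ such that, for all $k\ge k_0(s)$,*
$$\tfrac1{256}\,k(s+1)^2\ \le\ \kappa^\star(k,s)\ \le\ 80\tau\,k(s+1)^2 .$$

*Proof.* The upper bound follows from Theorem 4. For $s\le1$, Theorem 1 with no faults gives $\kappa^\star\ge2(k-1)$, which suffices. For $s\ge2$ and $k\ge16Q_s+4$, Theorem 3 gives $\kappa^\star\ge kr^2/16$, and $r\ge(s+1)/4$. ∎

**Remark 3.** Using the earlier thin tree bound of [13] in place of Theorem D gives Theorem 4 with $\tau$ replaced by a polynomial in $\log\log n$. The construction can also be made efficient. The step in Lemma 3 replaces $\alpha$ by at most $2\tau+\alpha/2$, and every order has $\alpha\le n\kappa$. So $O(\log n)$ repetitions reach $\alpha\le4\tau+1$. With the algorithm of [19], the orientation of Theorem 4 is found in polynomial time, at the price of a larger absolute constant.

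The graphs of Theorem 3 have bottlenecks. On expanders, a linear bound suffices and far more faults can be tolerated.

**Corollary 3.** *Let Assumption 1 hold, let $K$ be sufficiently large, and suppose that $\mathrm{cut}(S,\bar S)\ge5k(s+2)|S|$ whenever $|S|\le n/2$. For any labeling $c$, run Algorithm 2 with any order. With the controller (3), (9), the network realizes $c$ after any number of faults of all three kinds, provided that each surviving agent has at most $s$ of its links reversed or deleted.*

*Proof.* Initially $|f(i,\mathbb V)|<2$ for every $i$. After the faults, the nominal flow $f'$ has net outflow less than $s+2$ in absolute value at each survivor. Split the survivors into nonempty sets $S,T$ with $|S|\le|T|$. Then $|f'(S,T)|<(s+2)|S|$, while
$$\mathrm{cut}'(S,T)\ge\big(5k(s+2)-s\big)|S|\ge5\ell(s+2)|S|.$$
Thus (5) holds in the surviving network. ∎

**Remark 4.** For fixed $k$ and $s$ and large $n$, almost every $20k(s+2)$-regular graph has this expansion [20]. A single graph with $10k(s+2)n$ edges then supports every partition into $k$ clusters. By comparison, a symmetric design for two clusters that survives one removal needs $r_1r_2$ edges [8].

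## 4 Numerical Example

We give an example that can be checked by hand. Place the agents $\dot x_i=-x_i+u_i$, $y_i=x_i$ on the vertices $1,\dots,7$, and join $i$ and $j$ when $i-j\equiv\pm1,\pm2\pmod7$. Use the controller (3), (9) with $k=2$ and $K=10$.

An edge with $\zeta_e=0$ can hold any steady value $7\mu_e\in[21,49]$. An edge with $\zeta_e=-1$ can hold any steady value $7\mu_e\in[-21,7]$. In a steady state, $\mathrm y_i$ equals the inflow of $\mu$ at $i$ minus its outflow. The tables give two orientations of this graph, each with a steady state.

| First orientation | $7\mu_e$ |
|---|---|
| $6\to1,\ 7\to1,\ 4\to2,\ 7\to2,\ 4\to3,\ 5\to3$ | $2$ |
| $1\to2,\ 2\to3,\ 3\to1$ | $35$ |
| $5\to6,\ 7\to6$ | $22$ |
| $5\to7$ | $23$ |
| $4\to5$ | $44$ |
| $6\to4$ | $45$ |

| Second orientation | $7\mu_e$ |
|---|---|
| $2\to1,\ 3\to1,\ 6\to1,\ 2\to4,\ 3\to4,\ 6\to4$ | $1$ |
| $7\to1,\ 5\to4$ | $2$ |
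| $5\to6,\ 6\to7,\ 5\to3,\ 3\to2,\ 2\to7$ | $22$ |
| $7\to5$ | $44$ |

The first orientation gives the output $4/7$ on $\{1,2,3\}$ and $-3/7$ elsewhere. The second gives $5/7$ on the non-adjacent pair $\{1,4\}$ and $-2/7$ elsewhere. The Lyapunov argument of Proposition 1 shows that every trajectory forms these clusters.

Neither partition consists of orbits. The clusters are joined by $6$ and $8$ edges, whereas orbits of these sizes would need $\mathrm{lcm}(3,4)=12$ and $\mathrm{lcm}(2,5)=10$.

## 5 Conclusions

For passive agents satisfying Assumption 1 and a large enough gain, a network with identical controllers can be driven to any partition by orienting its edges, once its connectivity is a constant multiple of the number of clusters. The worst-case threshold for $s$ reversed links is $4(k-1)s+\Theta(k)$. For $s$ removed agents, the threshold has order $k(s+1)^2$ when $k$ is large in terms of $s$, where the upper bound uses the strong thin tree theorem. The lower bounds apply to every common MEIP controller. We have not determined the additive term for reversed links, the leading constant for lost links, or the order of $\kappa^\star(k,s)$ when $k<k_0(s)$.

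## References

1. J. Qin and C. Yu. Cluster consensus control of generic linear multi-agent systems under directed topology with acyclic partition. *Automatica* 49 (2013).
2. Y. Han, W. Lu and T. Chen. Cluster consensus in discrete-time networks of multiagents with inter-cluster nonidentical inputs. *IEEE Trans. Neural Netw. Learn. Syst.* 24 (2013).
3. M. Sharf and D. Zelazo. A network optimization approach to cooperative control synthesis. *IEEE Control Syst. Lett.* 1 (2017).
4. D. Aeyels and F. De Smet. A mathematical model for the dynamics of clustering. *Physica D* 237 (2008).
5. M. Bürger, D. Zelazo and F. Allgöwer. Hierarchical clustering of dynamical networks using a saddle-point analysis. *IEEE Trans. Automat. Control* 58 (2013).
6. M. Sharf and D. Zelazo. Symmetry-induced clustering in multi-agent systems using network optimization and passivity. arXiv:1902.03410.
7. M. Sharf and D. Zelazo. Cluster assignment in multi-agent systems. arXiv:2203.06642.
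8. M. Sharf and D. Zelazo. Cluster assignment in multi-agent systems: sparsity bounds and fault tolerance. arXiv:2211.01316.
9. M. T. Schaub et al. Graph partitions and cluster synchronization in networks of oscillators. arXiv:1608.04283.
10. I. Klickstein and F. Sorrentino. Generating graphs with symmetry. arXiv:1808.05166.
11. C. Thomassen. The weak 3-flow conjecture and the weak circular flow conjecture. *J. Combin. Theory Ser. B* 102 (2012).
12. L. M. Lovász, C. Thomassen, Y. Wu and C.-Q. Zhang. Nowhere-zero 3-flows and modulo $k$-orientations. *J. Combin. Theory Ser. B* 103 (2013).
13. N. Anari and S. Oveis Gharan. Effective-resistance-reducing flows, spectrally thin trees, and asymmetric TSP. arXiv:1411.4613.
14. OpenAI. The strong thin tree conjecture. Preprint, September 2026, github.com/openai/math.
15. D. Garamvölgyi, T. Jordán, C. Király and S. Villányi. Highly connected orientations from edge-disjoint rigid subgraphs. arXiv:2401.12670.
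16. M. Bürger, D. Zelazo and F. Allgöwer. Duality and network theory in passivity-based cooperative control. *Automatica* 50 (2014).
17. A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
18. L. Lovász. On some connectivity properties of Eulerian graphs. *Acta Math. Acad. Sci. Hungar.* 28 (1976).
19. OpenAI. A polynomial-time construction of strong thin trees. Preprint, September 2026, github.com/openai/math.
20. B. Bollobás. The isoperimetric number of random regular graphs. *European J. Combin.* 9 (1988).
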